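# The Limiting Minimax Efficient Frontier of the Single Index Model with Corrupted Trading Days

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the single index model, a short window of clean returns on many heterogeneous assets suffices to build portfolios with any prescribed mean and vanishing variance. In this paper, we determine what any method can retain of this when some days are corrupted. We consider $N$ assets drawn independently from a population with given first two moments and bounded fourth moments, a fixed window of $n$ days, and a fully informed adversary who replaces $m$ days. Under a rank condition on the index returns, and with short sales allowed, we find the exact limit as $N\to\infty$ of the minimax value of every convex criterion, of at most quadratic growth, in the portfolio's mean and beta. An optimal rule need not know the moments. If $m=1$, or if $m$ times the largest leverage is at most $1/100$, the limit is given by explicit ellipsoids, and the worst corruptions leave the distribution of the data unchanged. In these cases we also find the exact threshold below which no rule guarantees a higher expected return than equal weights. When the average beta is nonzero, a single corrupted day keeps the worst-case variance away from zero and the guaranteed Sharpe ratio bounded, uniformly in $N$.

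**Keywords:** efficient frontier; minimax robustness; single index model

## 1. Introduction

Mean-variance optimization [1] is usually applied to many assets observed over a short period. Sharpe's single index model [2] makes this feasible by attributing all covariances to one market index. Since a few atypical days can distort the fitted model, Toma and Fulga [3] estimate its parameters by minimizing a pseudodistance and insert the estimates into the optimization problem. Other robust constructions are given in [4–7]. The theorems of [3] concern the regression coefficients of one asset. The question behind them concerns the portfolio: which combinations of out-of-sample mean and variance can be guaranteed from a short, partly corrupted history?

Our contribution is an exact answer in the limit of many assets, for a fixed window and a class of markets defined by moments.

For clean data, the known results are favorable. With known coefficients, dispersed expected returns give unbounded Sharpe ratios, which is the asymptotic arbitrage of Ross [8]. Goldberg, Papanicolaou and Shkolnik [9] and Gurdogan and Shkolnik [10] showed that a fixed number of observations suffices for vanishing portfolio variance, even with latent factors, once a bias of the plug-in method is corrected. Da, Nagel and Xiu [11] determined the Sharpe ratio that is feasible when alphas are weak and must be learned. These results do not allow corrupted observations. Robust optimization starts from a chosen uncertainty set, such as the confidence regions of Goldfarb and Iyengar [12]. In that approach, equal weights emerge as the ambiguity becomes large [13], in agreement with their good empirical record [14]. Here, the uncertainty sets are derived from the corruption model and shown to be optimal among all rules.

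In this paper, we reduce the limiting minimax problem to a finite-dimensional game and construct a rule that attains its value. When $m=1$ or the leverages are small, we identify the least favorable corruptions. They contain no outliers: the corrupted data have exactly the clean distribution, and only their relation to the coefficients of the individual assets changes. For long centered windows with small leverages, and with expected returns uncorrelated with betas, the slope of the attainable frontier is asymptotically
$$
\frac{n^{3/2}}{\sqrt m}\cdot\frac{\text{cross-sectional variance of expected returns}}{\text{average idiosyncratic variance}},
$$
whereas it is infinite for $m=0$. Theorems 1–4 hold for any number of observed indices.

Several ingredients have precedents. The corruption model is the replacement model of Donoho and Huber [15]. Canonne et al. [16] showed, for testing a mean, that an adversary gains power by correlating false observations with the clean noise. The reduction to inner products reflects the geometry described by Hall, Marron and Neeman [17]. Our rule is in the spirit of minimum distance estimation [18]. The Schur complement bounds in Lemma A1 are familiar from statistical file matching [19].

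Section 2 describes the model. Section 3 defines the portfolio rule and states the theorems. Section 4 applies them to the efficient frontier, and Section 5 concludes. The theorems are proved in Appendix A.

## 2. The Single Index Model

The index has known mean $\mu_M$ and variance $\sigma_M^2>0$. We condition on its returns $X_{M1},\dots,X_{Mn}$ and put $f_t:=X_{Mt}-\mu_M$. The clean return of asset $i$ on day $t$ is
$$
X^0_{it}=\alpha_i+\beta_iX_{Mt}+e_{it}=\mu_i+\beta_if_t+e_{it},\qquad \mu_i:=\alpha_i+\beta_i\mu_M .
$$
If $\sigma_i^2$ is the error variance of asset $i$, a portfolio $w$ with $\sum_iw_i=1$ has out-of-sample mean and variance
$$
R(w)=\sum_iw_i\mu_i,\qquad S(w)=\sigma_M^2\Big(\sum_iw_i\beta_i\Big)^2+\sum_i\sigma_i^2w_i^2. \tag{1}
$$

We write the model as
$$
X_i^0=ZB_i+e_i\in\mathbb R^n,\qquad B_i\in\mathbb R^K, \tag{2}
$$
where $Z$ has rows $z_t^T$. For the single index model, $K=2$, $B_i=(\mu_i,\beta_i)^T$ and $z_t=(1,f_t)^T$. The *exposure* of the portfolio is $x(w):=\sum_iw_iB_i$. A set of days used as a subscript on $Z$, $C$ or a vector selects the corresponding rows, and $G_{TT}$ denotes a principal submatrix.

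A *market* is a law for the i.i.d. triples $(B_i,\sigma_i,e_i)$ such that
$$
E(e_i\mid B_i,\sigma_i)=0,\qquad \operatorname{Cov}(e_i\mid B_i,\sigma_i)=\sigma_i^2I.
$$
The class $\mathcal M$ consists of the markets with
$$
EB_i=b,\qquad \operatorname{Cov}B_i=\Omega\succ0,\qquad E\sigma_i^2=\sigma^2>0,\qquad E\|B_i\|^4+E\|e_i\|^4\le L .
$$
Thus, errors may be skewed and heteroskedastic. We take $L$ large enough for $\mathcal M$ to contain the *Gaussian market*, in which $B_i\sim\mathcal N(b,\Omega)$ and $e_i\sim\mathcal N(0,\sigma^2I)$ are independent. For the single index model we write $b=(\bar\mu,\bar\beta)^T$. In every market of $\mathcal M$, the covariance matrix of $X_i^0$ is
$$
G_0:=Z\Omega Z^T+\sigma^2I .
$$

An *$m$-corruption* is a random array $X=(X_{it})$ that agrees with $X^0$ outside at most $m$ days. These days and the new values may depend on the coefficients and on the clean returns. The corruption is *invisible* if $X$ and $X^0$ have the same law. A *rule* is a possibly randomized function $w=w(X)$ with $\sum_iw_i=1$ and $E\|w\|^2<\infty$. Throughout, we assume that
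$$
n-2m>K,\quad\text{and any } n-2m \text{ rows of } Z \text{ have rank } K. \tag{3}
$$
For the single index model with distinct index returns, this means $n\ge2m+3$.

A *loss* is a convex function $\ell:\mathbb R^K\to\mathbb R$ with $\ell(x)\le c(1+\|x\|^2)$ for some $c$. Its minimax value is
$$
V_N(\ell):=\inf_w\sup E\,\ell(x(w)),
$$
where the supremum is over $\mathcal M$ and all $m$-corruptions. Apart from the last term of (1), the variance corresponds to $\ell(x)=\sigma_M^2x_2^2$, and the Markowitz criterion to $\ell(x)=-x_1+\frac\lambda2\sigma_M^2x_2^2$.

## 3. Minimax Portfolios under Corrupted Days

### 3.1. Definition of the Portfolio Rule

Let $\bar X\in\mathbb R^n$ and $\widehat G\in\mathbb R^{n\times n}$ be the empirical mean and covariance of $X_1,\dots,X_N$, with divisor $N$. We collect all the values of the average coefficient, and of the covariance between returns and coefficients, that could explain these moments.

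Let $\mathcal U$ be the set of pairs $(b',C')\in\mathbb R^K\times\mathbb R^{n\times K}$ for which there are a matrix $\Omega'$, a number $s'$ and a set $T$ of $n-m$ days such that
$$
\begin{pmatrix}\Omega'&C'^T\\ C'&\widehat G\end{pmatrix}\succeq0
$$
and
$$
\max\Big\{\|\bar X_T-Z_Tb'\|,\ \|\widehat G_{TT}-Z_T\Omega'Z_T^T-s'I\|,\ \|C'_T-Z_T\Omega'\|\Big\}\le N^{-1/4}. \tag{4}
$$
This set is compact by (3). Choose measurably
$$
\widehat a\in\arg\min_{a^T\widehat Ga\le\log N}\ \max_{(b',C')\in\mathcal U}\ell(b'+C'^Ta),
$$
with $\widehat a=0$ if $\mathcal U$ is empty. The minimum exists because the objective depends on $a$ only through $\widehat Ga$. The portfolio is
$$
\widehat w_i:=\frac1N\big(1+\widehat a^T(X_i-\bar X)\big). \tag{5}
$$
It uses $Z$, $m$ and $\ell$, but none of $b,\Omega,\sigma,L$.

### 3.2. Asymptotic Minimaxity

For a symmetric $n\times n$ matrix $G$, let $\mathcal C(G)$ be the set of $n\times K$ matrices $C$ such that, for some set $T$ of $n-m$ days,
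$$
\begin{pmatrix}\Omega&C^T\\ C&G\end{pmatrix}\succeq0,\qquad G_{TT}=(G_0)_{TT},\qquad C_T=Z_T\Omega. \tag{6}
$$
Define
$$
V(\ell):=\sup_{G:\ \mathcal C(G)\neq\emptyset}\ \inf_{a\in\mathbb R^n}\ \max_{C\in\mathcal C(G)}\ell(b+C^Ta)\ \in[-\infty,\infty). \tag{7}
$$

**Theorem 1.** *Assume (3).*

*(a) To each $G$ and $C\in\mathcal C(G)$ corresponds an $m$-corruption of the Gaussian market, which is invisible if $G=G_0$. For every $N$, every rule $w$ and every such $G$, there is one vector $a\in\mathbb R^n$ such that, under these corruptions,*
$$
E\,x(w)=b+C^Ta\qquad\text{for all }C\in\mathcal C(G).
$$

*(b) For every loss, the rule (5) satisfies*
$$
\limsup_{N\to\infty}\,\sup E\,\ell(x(\widehat w))\le V(\ell),\qquad \lim_{N\to\infty}\sup E\sum_i\sigma_i^2\widehat w_i^2=0 .
$$

*Consequently, $V_N(\ell)\ge V(\ell)$ for all $N$, and $V_N(\ell)\to V(\ell)$.*

By (b), adding the idiosyncratic variance to the loss does not change the limit. For $m=0$, the only choice in (7) is $G=G_0$ and $C=Z\Omega$. Hence $V(\ell)=\inf\ell$, and every exposure can be reached.

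### 3.3. Least Favorable Corruptions

For a set $D$ of days, let
$$
\Lambda_D:=\big(\Omega^{-1}+\sigma^{-2}Z_{D^c}^TZ_{D^c}\big)^{-1},\qquad\Lambda:=\Lambda_\emptyset .
$$
In the Gaussian market, $\Lambda_D$ is the covariance of $B_i$ given the days outside $D$. With $\mathbb B$ the unit ball of $\mathbb R^K$, define the ellipsoid
$$
\mathcal E_D(a):=b+\Omega Z^Ta-\Lambda_DZ_D^Ta_D+\big(\sigma^2\|a_D\|^2+a_D^TZ_D\Lambda_DZ_D^Ta_D\big)^{1/2}\Lambda_D^{1/2}\,\mathbb B. \tag{8}
$$
Let $h:=\max_tz_t^T(Z^TZ)^{-1}z_t$ be the largest leverage.

**Theorem 2.** *Assume (3), and that $m=1$ or $mh\le1/100$. Then, for every loss, the supremum in (7) is attained at $G_0$, and*
$$
\lim_{N\to\infty}V_N(\ell)=\inf_{a\in\mathbb R^n}\ \max_{|D|\le m}\ \max_{x\in\mathcal E_D(a)}\ell(x). \tag{9}
$$
*In particular, invisible corruptions of the Gaussian market are asymptotically least favorable.*

**Remark 1.** The point $b+\Omega Z^Ta$ is the mean exposure on clean data. The center of $\mathcal E_D(a)$ is the mean exposure when the days in $D$ are redrawn from their conditional distribution given the other days. Thus, even an unreported imputation from the correct model shifts the exposure, by $-\Lambda_DZ_D^Ta_D$. This requires no knowledge of the individual coefficients.

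The convex program (9) simplifies when $mh$ is small. Let
$$
\|z\|_{\mathcal Z}:=\min\{\|a\|_\infty:\ Z^Ta=z\}.
$$
For the single index model, the unit ball of this norm is a polygon. It is a centered and rescaled lift zonoid [20] of the index returns. Put
$$
\Phi_\kappa(\ell):=\inf_{z\in\mathbb R^K}\ \max_{u\in\mathbb B}\ \ell\big(b+\Omega z+\kappa\sigma\sqrt m\,\|z\|_{\mathcal Z}\,\Lambda^{1/2}u\big).
$$

**Theorem 3.** *Under the assumptions of Theorem 2, if $\zeta:=\sqrt{mh}<1/2$, then*
$$
\Phi_{1-2\zeta}(\ell)\le V(\ell)\le\Phi_{1+3\zeta}(\ell).
$$

Moving the exposure away from $b$ therefore creates an uncertainty proportional to the size of the move, however many assets are held.

### 3.4. When Equal Weights Cannot Be Improved

Fix a nonzero $y\in\mathbb R^K$. In the single index model, $y=(1,0)^T$ selects the expected return and $y=(0,1)^T$ selects the beta. Put
$$
\tau^2:=y^T\Omega y,\qquad c_0:=Z\Omega y,\qquad W:=G_0-c_0c_0^T/\tau^2\succeq\sigma^2I.
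$$
Let $\langle d,d'\rangle_*:=d^TW^{-1}d'$, with norm $\|\cdot\|_*$. For $m\ge1$, define
$$
H:=\min\Big\{\sum_k\|g_k\|_*:\ c_0=\sum_kg_k,\ \text{each } g_k \text{ has at most } m \text{ nonzero entries}\Big\}.
$$
For $m=1$, this is $H=\sum_t|c_{0t}|\,(W^{-1})_{tt}^{1/2}$. Consider the condition
$$
H^2\le\tau^2+\|c_0\|_*^2. \tag{10}
$$

**Theorem 4.** *Assume (3) and $m\ge1$.*

*(a) If (10) holds, then for every $N$ there is one invisible $m$-corruption of the Gaussian market under which every rule has $E\,y^Tx(w)=y^Tb$.*

*(b) If (10) fails, and $m=1$ or $mh\le1/100$, then there are rules for which the infimum of $E\,y^Tx(w)$, over $\mathcal M$ and all $m$-corruptions, tends to $+\infty$.*

*(c) In the single index model, suppose that $\bar\beta\ne0$, and that $m=1$ or $mh\le1/100$. Equal weights are asymptotically minimax for $E\,S(w)$ if and only if (10) holds for $y=(0,1)^T$.*

### 3.5. Markets with a Known Distribution

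The lower bounds above use the Gaussian market. In another market, knowledge of the whole distribution may help. The next result shows that it cannot restore the order $1/N$ of a fully diversified portfolio.

**Theorem 5.** *Fix a single index market in $\mathcal M$ with $\bar\beta\neq0$ and $\sigma_i\ge\sigma_0>0$. Suppose that, given $(B_i,\sigma_i)$, the vector $e_i$ has an everywhere positive density. Then*
$$
N\,\inf_w\ \sup E\,S(w)\to\infty,
$$
*where the rule may depend on the market and the supremum is over invisible corruptions of one day.*

## 4. Applications

### 4.1. The Attainable Efficient Frontier

We return to the single index model. A pair $(\mu_0,v)$ is *attainable* if some sequence of rules satisfies
$$
\liminf_N\,\inf E\,R(w)\ge\mu_0,\qquad\limsup_N\,\sup E\,S(w)\le v,
$$
the inner extrema being over $\mathcal M$ and all $m$-corruptions. By Theorem 1 and Jensen's inequality, this holds exactly when
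$$
V(\ell)\le0\quad\text{for}\quad\ell(x)=\max\{\mu_0-x_1,\ \sigma_M^2x_2^2-v\}. \tag{11}
$$
For $m=0$, every pair $(\mu_0,0)$ is attainable. One corrupted day changes this.

**Corollary 1.** *Fix any $N$ and any rule. Let $v$ be the supremum of $E\,S(w)$ over invisible one-day corruptions of the Gaussian market. Let $k_j$ be the $\ell_1$ norm of column $j$ of $Z\Omega$, divided by $\sigma\sigma_M\sqrt{\Lambda_{22}}$. Then*
$$
|\bar\beta|\le(\sigma_M^{-1}+k_2)\sqrt v,\qquad E\,R(w)\le\bar\mu+k_1\sqrt v,
$$
*where the last expectation is for clean Gaussian data.*

Indeed, by Theorem 1(a) and Lemma A1, every ellipsoid $\mathcal E_{\{t\}}(a)$ lies in the strip $|x_2|\le\sqrt v/\sigma_M$. Its half-width in that direction is at least $\sigma|a_t|\sqrt{\Lambda_{22}}$. This bounds $\|a\|_\infty$. Both inequalities follow because the clean mean exposure is $b+\Omega Z^Ta$, and it lies in the same strip.

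Let $v^*$ be the infimum of the attainable variances. Let $s^*$ be the supremum of $(\mu_0-\bar\mu)/\sqrt v$ over attainable pairs with $v>0$. This is the best guaranteed Sharpe ratio with benchmark $\bar\mu$.

**Corollary 2.** *Under the assumptions of Theorem 3, let $m\ge1$, $\Omega=\operatorname{diag}(\tau_\mu^2,\tau_\beta^2)$ and $\sum_tf_t=0$. For some $\kappa_1,\kappa_2\in[1-2\zeta,1+3\zeta]$,*
$$
s^*=\frac1{\sigma_M\sqrt{\Lambda_{22}}}\Big(\frac{n\tau_\mu^2}{\kappa_1\sigma\sqrt m}-\sqrt{\Lambda_{11}}\Big)_+,\qquad
\sqrt{v^*}=\sigma_M|\bar\beta|\min\Big\{1,\frac{\kappa_2\sigma\sqrt{m\Lambda_{22}}}{\tau_\beta^2\sum_t|f_t|}\Big\}.
$$

To see this, put $\rho=\kappa\sigma\sqrt m\|z\|_{\mathcal Z}$. On the ellipsoid defining $\Phi_\kappa$, the least mean and the largest absolute beta are
$$
\bar\mu+\tau_\mu^2z_1-\rho\sqrt{\Lambda_{11}}\qquad\text{and}\qquad|\bar\beta+\tau_\beta^2z_2|+\rho\sqrt{\Lambda_{22}},
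$$
where $z_1,z_2$ are the coordinates of $z$. We have $\|z\|_{\mathcal Z}\ge|z_1|/n$, with equality when $z_2=0$. Letting $z_1\to\infty$ gives the first formula for $\Phi_\kappa$. Also, $\min_{z_1}\|z\|_{\mathcal Z}=|z_2|/\sum_t|f_t|$, which gives the second. Theorem 3, (11) and continuity in $\kappa$ complete the argument.

Now fix the population moments and let $n\to\infty$ with $mh\to0$. Suppose that $\sum f_t^2\sim n\sigma_M^2$ and $\sum|f_t|\sim n\sigma_M\sqrt{2/\pi}$, as for a normal index. For $\bar\beta\ne0$, Corollary 2 gives
$$
s^*\sim\frac{\tau_\mu^2}{\sigma^2}\,\frac{n^{3/2}}{\sqrt m},\qquad
v^*\sim\frac\pi2\,\frac{\bar\beta^2\sigma^4}{\sigma_M^2\tau_\beta^4}\,\frac m{n^3}.
$$

### 4.2. A Quarterly Estimation Window

Let $\Omega$ be diagonal and $y=(1,0)^T$, so that $c_0=\tau_\mu^2(1,\dots,1)^T$. Splitting $c_0$ equally among the $n$ cyclic blocks of $m$ consecutive days gives $H\le\tau_\mu^2n/(\sigma\sqrt m)$. Hence (10) holds whenever
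$$
\tau_\mu\le\sigma\sqrt m/n .
$$

The out-of-sample study in [3] uses $n=63$. Take $m=1$ and, for illustration, a daily idiosyncratic volatility of 2%. The condition then says that annualized expected returns have a cross-sectional standard deviation of at most 8%. In such a Gaussian market, one invisible corruption of a single day gives every rule the expected return of equal weights. This holds for any number of assets, and it includes the long-only portfolios built from minimum pseudodistance estimates.

## 5. Conclusions

For a fixed window and many assets, we have determined the efficient frontier that can be guaranteed over a moment class of markets when $m$ days are corrupted. For one corrupted day, or for small leverages, this frontier is set by corruptions that no outlier diagnostic can detect. The population moments remain estimable. The remaining uncertainty concerns the covariance between the observed returns and the coefficients of the individual assets, and it does not diversify away.

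The lower bound of Theorem 1 holds for every $N$ and also covers long-only rules. The matching upper bound is asymptotic and allows short sales, and its rule searches over subsets of days. All guarantees concern expected performance against a fully informed adversary.

## Appendix A. Proof of the Results

**Proof of Theorem 1.** (a) Let $C\in\mathcal C(G)$, with $T$ as in (6). Take the pairs $(B_i,X_i)$ to be i.i.d. Gaussian, with mean $(b,Zb)$ and the covariance matrix in (6).

The vector $X_{iT}-Z_TB_i$ has mean zero and covariance $\sigma^2I$, and it is uncorrelated with $B_i$. Call it $e_{iT}$, and draw independent $\mathcal N(0,\sigma^2)$ errors for the other days. This exhibits $X$ as an $m$-corruption of the Gaussian market. The law of $X$ depends on $G$ only, and it is the clean law when $G=G_0$.

With $G^+$ the Moore–Penrose inverse, $E(B_i\mid X)=b+C^TG^+(X_i-Zb)$. Since $\sum_iw_i=1$,
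$$
E\,x(w)=b+C^Ta,\qquad a:=G^+\,E\sum_iw_i(X_i-Zb).
$$
The vector $a$ does not depend on $C$. Jensen's inequality now gives $V_N(\ell)\ge V(\ell)$.

(b) Let $\widehat b$ and $\widehat\Omega$ be the empirical mean and covariance of the $B_i$. Let $\widehat C$ be the empirical covariance between the $X_i$ and the $B_i$. Then
$$
x(\widehat w)=\widehat b+\widehat C^T\widehat a,\qquad\|\widehat w\|^2=\frac{1+\widehat a^T\widehat G\widehat a}N\le\frac{1+\log N}N. \tag{A1}
$$

Let $\mathcal A_N$ be the event that all empirical first and second moments of $(B_i,e_i)$ are within $N^{-1/3}$ of their expectations. By Chebyshev's inequality, $P(\mathcal A_N^c)=O(N^{-1/3})$ uniformly over $\mathcal M$.

On $\mathcal A_N$, for large $N$, we have $(\widehat b,\widehat C)\in\mathcal U$: take $\Omega'=\widehat\Omega$, $s'=\sigma^2$ and a set $T$ of uncorrupted days. Any other set appearing in (4) meets this one in a set $J$ of at least $n-2m$ days. By (3), the linear maps
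$$
b'\mapsto Z_Jb',\qquad(\Omega',s')\mapsto Z_J\Omega'Z_J^T+s'I
$$
are injective. Therefore every solution of (4) satisfies
$$
(b',\Omega',s')=(b,\Omega,\sigma^2)+O(N^{-1/4}). \tag{A2}
$$

Consider any sequence of outcomes in $\mathcal A_N$, with arbitrary corruptions and $N\to\infty$. Pass to a subsequence on which each $\widehat G_{tt}$ converges in $[0,\infty]$. Let $F$ be the set of days with a finite limit. We may assume that $\widehat G_{FF}$ converges. Let $G$ be its limit, completed by zeros outside $F$.

By (A2), every set $T$ appearing in (4) is eventually contained in $F$. Set the rows of $C'$ outside $F$ equal to zero. The elements of $\mathcal U$ are then bounded, and all their limit points have the form $(b,C)$ with $C\in\mathcal C(G)$. In particular, $\mathcal C(G)\ne\emptyset$.

A fixed vector $a$ supported on $F$ eventually satisfies $a^T\widehat Ga\le\log N$. By the definition of $\widehat a$,
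$$
\limsup\ell(x(\widehat w))\le\limsup\max_{(b',C')\in\mathcal U}\ell(b'+C'^Ta)\le\max_{C\in\mathcal C(G)}\ell(b+C^Ta).
$$
Every $C\in\mathcal C(G)$ vanishes outside $F$, so restricting the support of $a$ costs nothing. Taking the infimum over $a$ gives a bound of at most $V(\ell)$. Since the sequence was arbitrary, for each real $V'>V(\ell)$ we have $\ell(x(\widehat w))\le V'$ on all of $\mathcal A_N$ for large $N$.

Outside $\mathcal A_N$, we use (A1) to get
$$
\|x(\widehat w)\|^2\le(1+\log N)\,N^{-1}\sum_i\|B_i\|^2.
$$
By the Cauchy–Schwarz inequality, this event contributes at most $O(N^{-1/6}\log N)$ to the expected loss. This proves the first assertion of (b).

Finally, $E\sigma_i^4\le L$, so $E\max_i\sigma_i^2\le\sqrt{NL}$. The second assertion follows from (A1). $\square$

**Lemma A1.** *Let $D$ be a set of days. As $C$ ranges over the matrices with $C_{D^c}=Z_{D^c}\Omega$ and $C^TG_0^{-1}C\preceq\Omega$, the point $b+C^Ta$ ranges exactly over $\mathcal E_D(a)$.*

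**Proof.** The inequality says that the block matrix in (6), with $G=G_0$, is positive semidefinite. Take its Schur complement with respect to the days outside $D$. The result is
$$
\begin{pmatrix}\Lambda_D&\Delta^T\\ \Delta&\Gamma\end{pmatrix},\qquad\Gamma:=\sigma^2I+Z_D\Lambda_DZ_D^T,\qquad\Delta:=C_D-Z_D(\Omega-\Lambda_D).
$$
This matrix is positive semidefinite exactly when
$$
C_D=Z_D(\Omega-\Lambda_D)+\Gamma^{1/2}U\Lambda_D^{1/2}\quad\text{for some $U$ of operator norm at most }1. \tag{A3}
$$
In that case,
$$
C^Ta=\Omega Z^Ta-\Lambda_DZ_D^Ta_D+\Lambda_D^{1/2}U^T\Gamma^{1/2}a_D.
$$
The vector $U^T\Gamma^{1/2}a_D$ ranges over the ball of radius $\|\Gamma^{1/2}a_D\|$, which gives (8). $\square$

In Lemma A2 and in the proof of Theorem 3 we take $\sigma=1$, by replacing $Z$ with $Z/\sigma$ and $a$ with $\sigma a$. For $M\succ0$, write $|p|_M^2=p^TMp$. For a fixed direction $y$, put
$$
\varphi_M(r,p):=|y|_M\sqrt{r^2+|p|_M^2}-y^TMp=\inf_{k>0}\frac{|y-kp|_M^2+k^2r^2}{2k}.
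$$
The support function of $\mathcal E_D(a)-b-\Omega Z^Ta$ at $y$ is $\varphi_{\Lambda_D}(\|a_D\|,Z_D^Ta_D)$. The second expression for $\varphi_M$ shows that, for $\varepsilon\ge0$,
$$
M'\preceq(1+\varepsilon)M\quad\Longrightarrow\quad0\le\varphi_{M'}\le(1+\varepsilon)\varphi_M. \tag{A4}
$$
If $|y|_M=1$, then $\varphi_M$ is increasing and 1-Lipschitz in $r\ge0$, and 2-Lipschitz in $p$.

The next lemma says that discarding two days does no harm if one of them is known to be corrupted.

**Lemma A2.** *Suppose that $mh\le1/100$. Let $1\le j\le m$, let $Q$ be a set of at most $2j$ days, and let $a\in\mathbb R^n$. There is a vector $a'$ vanishing on $Q$ such that, for every $D'\subset Q^c$ with $|D'|\le m-j$,*
$$
\mathcal E_{D'\cup Q}(a')\subset\mathcal E_D(a)\quad\text{for some $D$ with }|D|\le m.
$$

**Proof.** Put $h':=h/(1-3mh)$ and $\eta:=\sqrt{mh'}<0.11$. Let $A$ be any set of at most $3m$ days. Since $z_tz_t^T\preceq hZ^TZ$, we have $Z_{A^c}^TZ_{A^c}\succeq(1-3mh)Z^TZ$. Consequently, for all $t$ and all $A'\subset A$,
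$$
z_t^T\Lambda_Az_t\le z_t^T(Z_{A^c}^TZ_{A^c})^{-1}z_t\le h',\qquad
\Lambda_{A'}\preceq\Lambda_A\preceq(1+|A\setminus A'|h')\Lambda_{A'}. \tag{A5}
$$
In particular, $|Z^Td|_{\Lambda_A}\le\sqrt{h'}\|d\|_1$ for every $d$. This is at most $\eta\|d\|$ if $d$ has at most $m$ nonzero entries.

Define $a^A$ to be zero on $A$, and equal to
$$
a_{A^c}+Z_{A^c}(Z_{A^c}^TZ_{A^c})^{-1}Z_A^Ta_A
$$
on $A^c$. By (A5),
$$
Z^Ta^A=Z^Ta,\qquad|a^A_t-a_t|\le h'\|a_A\|_1\quad(t\notin A). \tag{A6}
$$
We will take $a'$ of this form, so it suffices to compare the support functions $\varphi$.

Let $D_0$ index the $m$ largest values of $|a_t|$. Put $\rho:=\|a_{D_0}\|$ and $\omega:=\min_{t\in D_0}|a_t|$.

*Case 1: $\omega\sqrt m\le2\rho/3$.* Take $a'=a^{D_0\cup Q}$ and $D=D_0$. We have
$$
\|a_{D_0\cup Q}\|_1\le\sqrt m\rho+2m\omega\le\tfrac73\sqrt m\rho.
$$
Hence (A6) gives $\|a'_{D'}\|\le(\frac23+\frac73\eta^2)\rho$. Since $|D'\cup Q|\le2m$, (A5) gives
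$$
\Lambda_{D'\cup Q}\preceq(1+2\eta^2)\Lambda\preceq(1+2\eta^2)\Lambda_D.
$$
Normalize $|y|_{\Lambda_D}=1$. By (A4), the support function for $\mathcal E_{D'\cup Q}(a')$ is at most
$$
(1+2\eta^2)(1+2\eta)\big(\tfrac23+\tfrac73\eta^2\big)\rho\le0.87\rho.
$$
The support function for $\mathcal E_D(a)$ is at least $(1-\eta)\rho\ge0.89\rho$.

*Case 2: $\omega\sqrt m>2\rho/3$.* Take $a'=a^Q$. Given $D'$, let $J$ index the $j$ largest values of $|a_t|$ outside $D'$, and put $D:=D'\cup J$. Write $q:=\|a_J\|_1$ and $\theta:=q/\sqrt m$.

The set $D_0\setminus D'$ has at least $j$ elements, so $|a_t|\ge\omega$ on $J$. Also, $Q$ has at most $2j$ elements and avoids $D'$. Therefore
$$
\|a_J\|^2\ge\omega q\ge\tfrac23\rho\theta,\qquad j\rho\le\tfrac32m\theta,\qquad\|a_Q\|_1\le2q. \tag{A7}
$$

Let $M=\Lambda_D$ and normalize $|y|_M=1$. Put
$$
r=\|a_D\|,\quad p=Z_D^Ta_D,\quad r_0=\|a_{D'}\|,\quad r'=\|a'_{D'}\|,\quad p'=Z_{D'}^Ta'_{D'}.
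$$
Since $r^2-r_0^2=\|a_J\|^2$ and $r^2+|p|_M^2\le(1+\eta^2)\rho^2$,
$$
\varphi_M(r,p)-\varphi_M(r_0,p)\ge\frac{\|a_J\|^2}{2\rho\sqrt{1+\eta^2}}\ge0.33\,\theta .
$$
By (A5)–(A7),
$$
r'\le r_0+2\eta^2\theta,\qquad|p'-p|_M\le\sqrt{h'}\,(q+2mh'q)=\eta(1+2\eta^2)\theta.
$$
The Lipschitz bounds then give
$$
\varphi_M(r',p')\le\varphi_M(r,p)-\big(0.33-2\eta^2-2\eta(1+2\eta^2)\big)\theta\le\varphi_M(r,p)-0.08\,\theta .
$$

Finally, $\Lambda_{D'\cup Q}\preceq(1+2jh')\Lambda_{D'}\preceq(1+2jh')M$. By (A4), replacing $M$ with $\Lambda_{D'\cup Q}$ increases the left side by at most
$$
2jh'\varphi_M(r,p)\le2jh'(1+2\eta)\rho\le3\eta^2(1+2\eta)\theta\le0.05\,\theta .
$$
Thus $\varphi_{\Lambda_{D'\cup Q}}(r',p')\le\varphi_M(r,p)$ in every direction $y$. $\square$

**Proof of Theorem 2.** By Lemma A1, the term $G=G_0$ in (7) equals the right side of (9).

Let $G\ne G_0$ have $\mathcal C(G)\ne\emptyset$. As long as two remaining days $s,t$ satisfy $G_{st}\ne(G_0)_{st}$, delete them, allowing $s=t$. Let $j\ge1$ be the number of steps and $Q$ the set of deleted days. Then $|Q|\le2j$, and $G$ agrees with $G_0$ on $Q^c\times Q^c$.

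Take $C\in\mathcal C(G)$, with $T$ as in (6). Each step deletes a day outside $T$. Hence $j\le m$, and $D':=T^c\setminus Q$ has at most $m-j$ elements. Lemma A1, applied to the days in $Q^c$, shows that
$$
b+C^Ta'\in\mathcal E_{D'\cup Q}(a')\quad\text{whenever }a'\text{ vanishes on }Q.
$$

Fix $a$. If $mh\le1/100$, Lemma A2 supplies one $a'$ for which all these points lie in $\bigcup_{|D|\le m}\mathcal E_D(a)$.

If $m=1$, then $D'$ is empty and $|Q|\le2$. By (3), we can choose $a'$ vanishing on $Q$ with $Z^Ta'=Z^Ta$. The only point is then $b+\Omega Z^Ta$, which belongs to every $\mathcal E_D(a)$.

In both cases, the term $G$ in (7) is at most the term $G_0$. Theorem 1 completes the proof. $\square$

**Proof of Theorem 3.** The case $m=0$ is immediate, so let $m\ge1$. For $|D|\le m$, we have
$$
\Lambda\preceq\Lambda_D\preceq\frac{\Lambda}{1-\zeta^2},\qquad|Z_D^Ta_D|_\Lambda\le\zeta\|a_D\|.
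$$
If $|y|_\Lambda=1$, (A4) gives
$$
(1-\zeta)\|a_D\|\le\varphi_{\Lambda_D}(\|a_D\|,Z_D^Ta_D)\le\frac{\sqrt{1+\zeta^2}+\zeta}{1-\zeta^2}\|a_D\|\le(1+3\zeta)\|a_D\|. \tag{A8}
$$
Given $z$, choose $a$ with $Z^Ta=z$ and $\|a\|_\infty=\|z\|_{\mathcal Z}$. Then $\|a_D\|\le\sqrt m\|z\|_{\mathcal Z}$, and (A8) proves the upper bound.

Conversely, given $a$, let $D_0$ index its $m$ largest entries in absolute value, and put $\rho=\|a_{D_0}\|$. Set these entries equal to zero and add $Z(Z^TZ)^{-1}Z_{D_0}^Ta_{D_0}$. The resulting vector has the same image under $Z^T$, and its entries are bounded by $\rho/\sqrt m+h\sqrt m\rho$. Therefore
$$
\sqrt m\,\|Z^Ta\|_{\mathcal Z}\le(1+\zeta^2)\rho.
$$
Since $(1-\zeta)/(1+\zeta^2)\ge1-2\zeta$, (A8) with $D=D_0$ proves the lower bound. $\square$

**Proof of Theorem 4.** Let $\mathcal K:=\{Cy:C\in\mathcal C(G_0)\}$, which is compact. We first claim that $\mathcal K$ consists of the vectors $c=c_0+d$ such that $d$ has at most $m$ nonzero entries and $c^TG_0^{-1}c\le\tau^2$.

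Indeed, for $d$ supported on $D$, the Schur complement used in Lemma A1 turns this inequality into
$$
c_D=Z_D(\Omega-\Lambda_D)y+\Gamma^{1/2}u,\qquad\|u\|\le\|\Lambda_D^{1/2}y\|.
$$
By (A3), these are exactly the vectors $C_Dy$.

Put $\nu^2:=\tau^2+\|c_0\|_*^2$. The Sherman–Morrison formula gives
$$
\tau^2-c^TG_0^{-1}c=\nu^{-2}\big(\tau^2-\langle d,c_0\rangle_*\big)^2-\|d\|_*^2 .
$$
Since $\langle d,c_0\rangle_*-\tau^2<\nu\|d\|_*$, this quantity is nonnegative exactly when
$$
\nu\|d\|_*\le\tau^2-\langle d,c_0\rangle_* . \tag{A9}
$$

We next show that $0\in\operatorname{conv}\mathcal K$ if and only if $H\le\nu$, which is (10). Suppose that $\sum_kp_kd_k=-c_0$ for probabilities $p_k$ and vectors $c_0+d_k\in\mathcal K$. Averaging (A9) gives $\nu H\le\tau^2+\|c_0\|_*^2=\nu^2$.

Conversely, suppose that $H\le\nu$, and let $c_0=\sum_kg_k$ attain $H$, with all $g_k\ne0$. The positive numbers
$$
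\big(\nu\|g_k\|_*-\langle g_k,c_0\rangle_*\big)/\tau^2
$$
have sum $(\nu H-\|c_0\|_*^2)/\tau^2\le1$. Increase them to probabilities $p_k$. Then $d_k:=-g_k/p_k$ satisfies (A9), and $\sum_kp_k(c_0+d_k)=0$.

(a) Choose $C_k\in\mathcal C(G_0)$ with $\sum_kp_kC_ky=0$. With probability $p_k$, apply the corruption of Theorem 1(a) for $C_k$. The mixture is an invisible $m$-corruption, and every rule has
$$
E\,y^Tx(w)=y^Tb+a^T\sum_kp_kC_ky=y^Tb.
$$

(b) By strict separation, some $a$ satisfies $a^Tc\ge1$ on $\mathcal K$. Its large multiples show that (9) equals $-\infty$ for $\ell(x)=-y^Tx$. Theorems 1 and 2 give the required rules.

(c) The expected variance of equal weights tends to $\sigma_M^2\bar\beta^2$. If (10) holds, part (a) and Jensen's inequality show that no rule has a smaller worst-case limit. Otherwise, take $a$ as in (b). A small positive multiple of $-\bar\beta a$ makes (9), for $\ell(x)=\sigma_M^2x_2^2$, strictly smaller than $\sigma_M^2\bar\beta^2$. By Theorems 1(b) and 2, the rule (5) then improves on equal weights. $\square$

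**Proof of Theorem 5.** We omit the asset index. The law $P$ of the clean history is equivalent to Lebesgue measure on $\mathbb R^n$. Fix a day $t$, and let $Y$ denote the returns on the other days. Put
$$
g(\beta,Y):=\frac{\arctan\beta-E(\arctan\beta\mid Y)}{\pi},\qquad\chi(Y):=E(\beta g\mid Y).
$$
The error density is positive, so the conditional law of $\beta$ given $Y$ is equivalent to its marginal law, which is nondegenerate. Hence $\chi>0$ almost surely.

Let $k(X_t,Y)$ satisfy $|k|\le1$ and $E(k\mid Y)=0$. Independently for each asset, replace the return on day $t$ by a draw with density
$$
1+g(\beta,Y)\,k(\cdot,Y)
$$
with respect to the clean conditional law of $X_t$ given $Y$. This is a coupling of the classical Farlie–Gumbel–Morgenstern type. Since $E(g\mid Y)=0$, the corruption is invisible. Under it, the conditional mean of $\beta$ given the observed history is
$$
\psi=E(\beta\mid Y)+k\chi\in L^2(P).
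$$

These functions $\psi$, over all $t$ and $k$, span a dense subspace of $L^2(P)$. To see this, let $u$ be orthogonal to all of them. Comparison with $k=0$ gives $E(uk\chi)=0$. Choose
$$
k=\tfrac12\big(k_0-E(k_0\mid Y)\big),\qquad k_0=\operatorname{sign}\big(u-E(u\mid Y)\big).
$$
Then $E\big(|u-E(u\mid Y)|\chi\big)=0$, so $u$ almost everywhere does not depend on coordinate $t$. This holds for every $t$, so $u$ is constant. Since $E\psi=\bar\beta\ne0$, the constant is zero.

Given $\delta>0$, we can therefore write
$$
1=\sum_{j=1}^J\lambda_j\psi_j+r,\qquad\|r\|_{L^2(P)}\le\delta.
$$
Let $v$ be the worst-case value of $E\,S(w)$ for a rule $w$. All the corruptions give the same law to the data. Under this law, (1) and Jensen's inequality imply
$$
E\Big|\sum_iw_i\psi_j(X_i)\Big|\le\frac{\sqrt v}{\sigma_M},\qquad E\|w\|^2\le\frac v{\sigma_0^2}.
$$
Evaluate the decomposition of $1$ at $X_i$, multiply by $w_i$ and sum over $i$. The Cauchy–Schwarz inequality gives
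$$
1\le\sqrt{Nv}\,\Big(\frac{\sum_j|\lambda_j|}{\sigma_M\sqrt N}+\frac\delta{\sigma_0}\Big).
$$
Hence $\liminf_N N\inf_wv\ge\sigma_0^2/\delta^2$. Since $\delta$ is arbitrary, the result follows. $\square$
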